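# Almost Sure Convergence of Extreme Order Statistics: Sharp Conditions on the Weights and on Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n^{(1)}\ge\cdots\ge M_n^{(k)}$ be the $k$ largest of $X_1,\dots,X_n$, where $X_n=F^{\leftarrow}(\Phi(\xi_n))$, $F$ lies in a max-domain of attraction, and $(\xi_n)$ is a stationary standard Gaussian sequence with correlations $r_n$. Independent samples correspond to $r_n=0$. For fixed $k$ and weights $d_n\ge0$ with $D_N=\sum_{n\le N}d_n\to\infty$, we prove that

$$\frac1{D_N}\sum_{n=k}^N d_n\mathbb I\{M_n^{(1)}\le a_nx_1+b_n,\dots,M_n^{(k)}\le a_nx_k+b_n\}$$

converges almost surely to the usual joint limit distribution if $nd_n=o(D_n/\log\log D_n)$ and $r_n=o(1/(\log n\log\log\log n))$. Neither $o$ can be replaced by $O$. Slightly weaker forms of these conditions are necessary and sufficient when the correlations are nonnegative and nonincreasing and the weights satisfy two regularity assumptions. In particular, Berman's condition does not imply the almost sure max-limit theorem with logarithmic weights.

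**AMS Classification.** Primary 60F15; Secondary 60G70, 60G15.

**Keywords**: Almost sure convergence; Berman's condition; Order statistics; Summation methods.

## 1 Introduction

The almost sure (a.s.) central limit theorem of Brosamler (1988) and Schatte (1988) was carried over to maxima by Fahrner and Stadtmüller (1998) and Cheng et al. (1998). Suppose that

$$F^n(u_n(x))\to G(x),\qquad u_n(x)=a_nx+b_n,\quad a_n>0, \tag{1.1}$$

for a nondegenerate distribution function $G$. They showed that the maxima $M_n^{(1)}$ of an i.i.d. sequence with distribution $F$ satisfy

$$\frac1{D_N}\sum_{n=1}^Nd_n\mathbb I\{M_n^{(1)}\le u_n(x)\}\to G(x)\quad a.s.,\qquad x\in\mathbb R, \tag{1.2}$$

where $d_n=1/n$ and $D_N=\sum_{n\le N}d_n$. Hörmann (2006, 2007a) admitted all positive weights for which, with some $0<\alpha<1$ and $\tau>0$,

$$\liminf_{n\to\infty} nd_n>0,\qquad n^\alpha d_n\text{ is eventually nonincreasing},\qquad nd_n=O\big(D_n/(\log D_n)^\tau\big). \tag{1.3}$$

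Under (1.3), Peng, Li and Nadarajah (2009) proved the joint version of (1.2) for the $k$ largest terms of an i.i.d. sample with continuous $F$. For partial sums and regular weights, Hörmann (2007b) came closer to ordinary averaging, using conditions with powers of $\log\log D_n$ modelled on Kolmogorov's condition for the law of the iterated logarithm.

For a stationary Gaussian sequence with correlations $r_n$, the extremes have the same limit distributions as in the independent case under the condition $r_n\log n\to0$ of Berman (1964). Csáki and Gonchigdanzan (2002) obtained (1.2) with logarithmic weights when

$$r_n\log n\,(\log\log n)^{1+\varepsilon}=O(1)\quad\text{for some }\varepsilon>0. \tag{1.4}$$

Later work treats nonstationary sequences (Chen and Lin, 2006), order statistics and exceedance processes (Dudziński, 2009; Tan, 2015), and some larger weights (Wu, 2015). To our knowledge, the optimal rate in (1.4) has not been determined.

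This paper finds the thresholds for both the weights and the correlations. Throughout, $(\xi_n)$ is a stationary standard Gaussian sequence, $\Phi$ is the standard normal distribution function, and

$$X_n=F^{\leftarrow}(\Phi(\xi_n)),\qquad r_n=\mathbb E\xi_1\xi_{n+1},\qquad \rho_n=\sup_{m\ge n}|r_m|.$$

Here $F^{\leftarrow}$ is the quantile function of $F$, and $F$ need not be continuous. In law, this model contains every i.i.d. sequence and every stationary Gaussian sequence. The $l$th largest of $X_1,\dots,X_n$ is denoted by $M_n^{(l)}$.

The weights are always nonnegative with $D_n\to\infty$. Put $\theta_s=1-D_{2^{s-1}}/D_{2^s}$. Our two conditions are

$$\theta_s\log\log D_{2^s}\to0 \tag{1.5}$$

and, with the convention $e^{-\varepsilon/0}=0$,

$$\sum_{n\ge2}\frac1{n\log n}\exp\Big(-\frac{\varepsilon}{\rho_n\log n}\Big)<\infty\quad\text{for every }\varepsilon>0. \tag{1.6}$$

Summing over $2^{s-1}<n\le 2^s$ shows that (1.5) holds if $nd_n=o(D_n/\log\log D_n)$, and hence under (1.3). Condition (1.6) holds if $r_n\log n\log\log\log n\to0$, and hence under (1.4).

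The converse results, and only they, use the regularity assumptions

$$\theta_{s'}\le K\theta_s\quad\text{for some }K,s_0\text{ and all }s'\ge s\ge s_0, \tag{1.7}$$

$$\liminf_{n\to\infty}D_{n^2}/D_n>1. \tag{1.8}$$

Here are some examples. The formulas for $D_n$ are meant for large $n$.

(a) The weights $d_n=1/n$, and those with $D_n=(\log n)^\kappa$, $\kappa>0$, or $D_n=\exp((\log n)^\kappa)$, $0<\kappa<1$, satisfy (1.5), (1.7) and (1.8).

(b) Let $D_n=\exp(\log n/(\log\log n)^\kappa)$, $\kappa>0$. Then $\theta_s\sim(\log2)(\log s)^{-\kappa}$. Conditions (1.7) and (1.8) hold, (1.3) fails, and (1.5) holds exactly when $\kappa>1$.

(c) For $n\ge1$ let $r_n=(\log(n+c))^{-1}(\log\log\log(n+c))^{-\lambda}$, where $\lambda\ge0$ and $c$ is large. With $r_0=1$ this sequence is convex and decreases to $0$, so it is a correlation sequence by Pólya's criterion. Berman's condition holds when $\lambda>0$, whereas (1.6) holds exactly when $\lambda>1$.

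Finally we recall the limit law. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For i.i.d. samples satisfying (1.1), the normalized $k$ largest terms have the continuous limit distribution function

$$H(x_1,\dots,x_k)=P\big(\Gamma_l\ge-\log G(x_l),\ 1\le l\le k\big);$$

see Chapter 5 of Leadbetter et al. (1983).

## 2 Main Results

The first theorem gives sufficiency and the next two give necessity. All proofs are in Section 3.

**Theorem 1.** *Assume (1.1), (1.5) and (1.6). Then for every fixed $k\in\mathbb N$,*

$$\sup_{x\in\mathbb R^k}\Big|\frac1{D_N}\sum_{n=k}^Nd_n\mathbb I\{M_n^{(1)}\le u_n(x_1),\dots,M_n^{(k)}\le u_n(x_k)\}-H(x_1,\dots,x_k)\Big|\to0\quad a.s. \tag{2.1}$$

The case $r_n=0$, $n\ge1$, already improves Theorem 1 of Peng, Li and Nadarajah (2009). It removes the continuity of $F$ and the monotonicity in (1.3), replaces the lower bound on $nd_n$ by $D_n\to\infty$, and weakens the upper bound to (1.5).

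**Theorem 2.** *Assume (1.1), (1.6) and (1.7). If (1.2) holds, then so does (1.5).*

**Theorem 3.** *Assume (1.1) and (1.8), and let $(r_n)$ be nonnegative and nonincreasing. If (1.2) holds, then so does (1.6). The same is true if the limit in (1.2) is replaced by any nonrandom continuous function that is not constant on $\{x:0<G(x)<1\}$.*

**Corollary 1.** *Assume (1.1) and (1.7), and fix $k$. For an i.i.d. sequence, (2.1) is equivalent to (1.5). If (1.8) holds and $(r_n)$ is nonnegative and nonincreasing, then (2.1) is equivalent to (1.5) and (1.6) together.*

Thus, with the weights (b) and the correlations (c), relation (2.1) holds if and only if $\kappa>1$ and $\lambda>1$. With $d_n=1/n$ and $0<\lambda\le1$, relation (1.2) fails although Berman's condition holds.

For $\lambda=0$ and $F=\Phi$, Theorem 3 also rules out a.s. convergence of the logarithmic averages to the mixed Gumbel law of Mittal and Ylvisaker (1975). So a.s. limit theorems for strongly dependent sequences, such as the one stated by Lin (2009), cannot cover this example.

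**Corollary 2.** *Under the conditions of Theorem 1, almost surely, for all bounded continuous $f:\mathbb R^k\to\mathbb R$,*

$$\frac1{D_N}\sum_{n=k}^Nd_nf\Big(\frac{M_n^{(1)}-b_n}{a_n},\dots,\frac{M_n^{(k)}-b_n}{a_n}\Big)\to\int f\,dH.$$

## 3 Proofs

The idea is to condition on all but a small independent component of $(\xi_n)$. Separated blocks then become nearly independent at the level of exponential moments. Under (1.6), their conditional extremes still have the Poisson limit almost surely.

Let $\phi=\Phi'$, $\Psi=1-\Phi$ and $\ell=-\log\Psi$. The usual normal tail bounds give

$$x\le\ell'(x)=\frac{\phi(x)}{\Psi(x)}\le1+x_+,\qquad \ell(x)\ge \frac{x_+^2}2,\qquad \ell(x)\sim \frac{x^2}2\quad(x\to\infty). \tag{3.1}$$

The variables $Y_i=\ell(\xi_i)$ are standard exponential. Intervals of indices consist of integers. Put $I_s=(2^{s-1},2^s]$, $Y_s^*=\max_{i\in I_s}Y_i$ and $W_s=D_{2^s}$.

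Let $Z_n=(Z_n^{(1)},\dots,Z_n^{(k)})$ list the $k$ largest of $Y_i-\log n$, $i\le n$, in decreasing order. For $h\in\mathbb N$, define $Z_{n,h}$ in the same way from the indices $2^{-h}n<i\le n$. Put $Z=(-\log\Gamma_l)_{l\le k}$, and obtain $Z_{\infty,h}$ by adding $\log(1-2^{-h})$ to each coordinate of $Z$. By (1.1),

$$M_n^{(l)}\le u_n(x)\iff Z_n^{(l)}\le y_n(x),\qquad y_n(x):=-\log\big(n(1-F(u_n(x)))\big)\to-\log(-\log G(x)), \tag{3.2}$$

with convergence in $[-\infty,\infty]$.

Set $n_j=2^{2^j}$ and $\gamma_j=2^j\rho_{n_j}$. For $n_j<n\le n_{j+1}$ we have $\gamma_{j+1}/3\le\rho_n\log n\le2\gamma_j$, and the sum of $1/(n\log n)$ over this range tends to $\log 2$. Hence (1.6) is equivalent to

$$\sum_je^{-\varepsilon/\gamma_j}<\infty\quad\text{for every }\varepsilon>0. \tag{3.3}$$

This implies $\rho_n\log n\to0$. It also implies $\rho_1<1$, because $|r_m|=1$ would force $|r_{lm}|=1$ for all $l$. Whenever (1.6) is assumed, we fix $\delta>0$ and $0<\beta<1$ with $\beta^2=(1+\rho_1)(1+2\delta)/2$.

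The theorems depend only on the law of $(\xi_i)$. We may therefore take $\xi_i=B_i(1)$, where the $B_i$ are jointly Gaussian Brownian motions with $\mathbb EB_i(t)B_{i'}(t')=r_{|i-i'|}\min(t,t')$. For $\nu\in\mathbb N$ put $t_\nu=1-1/\nu$. Let $P_\nu$ and $\mathbb E_\nu$ denote conditioning on all the $B_i$ up to time $t_\nu$. We use the versions given by

$$\xi_i=B_i(t_\nu)+\nu^{-1/2}\zeta_i, \tag{3.4}$$

where $(\zeta_i)$ is a copy of $(\xi_i)$ independent of the conditioning. Lipschitz constants refer to the maximum norm, and $C$ denotes constants that depend only on fixed parameters.

We use four classical facts.

* *Normal comparison* (Leadbetter et al., 1983, Theorem 4.2.1). If $\rho_1<1$, there is $C=C(\rho_1)$ such that for finite $J$ and real $v_i$,
$$\Big|P(\zeta_i\le v_i,\ i\in J)-\prod_{i\in J}\Phi(v_i)\Big|\le C\sum_{i<i'\text{ in }J}|r_{i'-i}|\exp\Big(-\frac{v_i^2+v_{i'}^2}{2(1+|r_{i'-i}|)}\Big). \tag{3.5}$$
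* *Hypercontractivity* (Janson, 1997, Chapter 5). If $A$ belongs to the $q$th Wiener chaos and $p\ge2$, then $\|A\|_p\le p^{q/2}\|A\|_2$.
* *The dominated ergodic theorem* (Krengel, 1985, Section 1.6). If $(\eta_i)$ is stationary and $p\ge2$, then $\|\sup_l|\eta_1+\dots+\eta_l|/l\|_p\le2\|\eta_1\|_p$.
* *The Cameron–Martin formula* (Janson, 1997, Chapter 14). If $V$ is a linear combination of the $\xi_i$, then the law of $(\xi_i)$ under $\exp(V-\mathbb EV^2/2)\,dP$ is the law of $(\xi_i+\mathbb E\xi_iV)$ under $P$.

The first lemma compares exponential moments with those of independent blocks. It uses the Gaussian interpolation of Slepian and Kahane. A covariance bound with the same structure appears in Proposition 2.2 of Muirhead (2023).

**Lemma 1.** *Let $\zeta$ be a centered Gaussian vector indexed by the union of finitely many disjoint finite sets $J_s$. Suppose $|\mathbb E\zeta_i\zeta_{i'}|\le\varrho_{ss'}$ for $i\in J_s$, $i'\in J_{s'}$, $s<s'$. Let $g_s$ be a bounded $L_s$-Lipschitz function of $(\zeta_i)_{i\in J_s}$. Then*

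$$\Big|\log\mathbb Ee^{\sum_sg_s}-\sum_s\log\mathbb Ee^{g_s}\Big|\le\sum_{s<s'}\varrho_{ss'}L_sL_{s'}.$$

**Proof.** By mollification we may assume that each $g_s$ is smooth with bounded derivatives. Then $\sum_i|\partial_ig_s|\le L_s$. Let $\zeta^*$ be independent of $\zeta$ and have independent blocks, each distributed as the corresponding block of $\zeta$. Put $Q=\exp\sum_sg_s$ and $\psi(t)=\mathbb EQ(\sqrt t\,\zeta+\sqrt{1-t}\,\zeta^*)$. The covariances of $\zeta$ and $\zeta^*$ agree within blocks, so Gaussian integration by parts gives

$$\psi'(t)=\sum_{s<s'}\sum_{i\in J_s,\,i'\in J_{s'}}\mathbb E(\zeta_i\zeta_{i'})\,\mathbb E\big[(Q\,\partial_ig_s\,\partial_{i'}g_{s'})(\sqrt t\,\zeta+\sqrt{1-t}\,\zeta^*)\big].$$

Hence $|\psi'(t)|\le\psi(t)\sum_{s<s'}\varrho_{ss'}L_sL_{s'}$. Integrate $\psi'/\psi$ over $(0,1)$. □

The next lemma controls the conditional mean number of exceedances, $\Lambda_\nu(n,z)=\sum_{i\le n}P_\nu(Y_i>z)$. This is where the full strength of (1.6) enters.

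**Lemma 2.** *Assume (1.6). Almost surely, $e^z\Lambda_\nu(n,z)/n\to1$ as $n\to\infty$, uniformly for $\nu\le(\log n)^{1/5}$ and $|z-\log n|\le(\log n)^{1/5}$.*

**Proof.** Let $j$ be large, $T=2^j$ and $n_j\le n\le n_{j+1}$. Since $\Lambda_\nu$ is monotone in each argument, it suffices to treat the $O(T^4)$ triples $(n,z,\nu)$ with

$$n=2^sl/T\quad(T\le s<2T,\ T\le l\le2T),\qquad z\in T^{-1}\mathbb Z,\quad|z-\log n|\le3T^{1/5},\qquad\nu\le2T^{1/5},$$

where $s$ and $l$ are integers. Each such $n$ is a multiple of $n_{j-1}=2^{T/2}$. Put $u=\ell^{-1}(z)$. Then $u^2\sim2\log n$ and $T\le u^2\le4T$.

Let $\mathrm{He}_q$ be the monic Hermite polynomials, and put $A_q(n)=n^{-1}\sum_{i\le n}\mathrm{He}_q(\xi_i)$. We have the orthogonal expansion

$$V:=\frac{e^z}n\sum_{i\le n}\mathbb I\{\xi_i>u\}=1+\sum_{q\ge1}c_qA_q(n),\qquad c_q=\frac{\ell'(u)\mathrm{He}_{q-1}(u)}{q!}.$$

Write $V=1+V'+V''$, where $V'$ contains the terms with $q\le\sqrt T$. We show that $\mathbb E_\nu V''$ and $\mathbb E_\nu V'$ tend to zero a.s., uniformly over the triples.

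*High orders.* For $i<i'$ we have

$$P(\xi_i>u,\xi_{i'}>u)\le P(\xi_i+\xi_{i'}>2u)\le\exp\big(-u^2/(1+|r_{i'-i}|)\big).$$

Summed over the pairs with $i'-i\le n^\delta$, this is $o(1)$, because $2/(1+\rho_1)>1+2\delta$. For every other pair it is at most $Ce^{-u^2}\le CT\Psi(u)^2$. Since $n\Psi(u)\ge\exp(-3T^{1/5})$, it follows that $\mathbb EV^2\le C\exp(6T^{1/5})$.

For $\nu>1$ we have $\mathbb E_\nu\mathrm{He}_q(\xi_i)=t_\nu^{q/2}\mathrm{He}_q(B_i(t_\nu)/\sqrt{t_\nu})$, and for $\nu=1$ this expectation is zero. By orthogonality,

$$\mathbb E(\mathbb E_\nu V'')^2\le t_\nu^{\sqrt T}\,\mathbb EV^2\le C\exp\big(6T^{1/5}-T^{3/10}/2\big).$$

Chebyshev's inequality, a union bound over the triples and the Borel–Cantelli lemma give the claim for $V''$.

*Low orders.* For $q\le u^2/2$,

$$|\mathrm{He}_q(u)|=|\mathbb E(u+\sqrt{-1}\,\xi_1)^q|\le u^q\,\mathbb Ee^{q\xi_1^2/(2u^2)}\le2u^q.$$

Also $\ell'(u)\le2u$. So for all the triples,

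$$|V'|\le R_j:=\sum_{1\le q\le\sqrt T}\frac{4(4T)^{q/2}}{q!}\sup_{l\ge1}|A_q(ln_{j-1})|.$$

Put $\sigma_j=4\gamma_{j-2}+1/T$. We separate the pairs of indices at distance less than $n_{j-2}$ from the others. For $q\le\sqrt T$ we have $2^{1-T/4}\le T^{-2q}$, so

$$\|A_q(n_{j-1})\|_2^2\le q!\big(2^{1-T/4}+\rho_{n_{j-2}}^q\big)\le q!\,(\sigma_j/T)^q.$$

Now $A_q(ln_{j-1})$ is the average of the first $l$ terms of a stationary sequence whose first term is $A_q(n_{j-1})$. The dominated ergodic theorem and hypercontractivity therefore give

$$\|R_j\|_p\le8\sum_{q\ge1}(4p\sigma_j)^{q/2}\le32\sqrt{p\sigma_j}\qquad\text{if }2\le p\le\frac1{16\sigma_j}.$$

Given $0<\eta<1$, take $p=\eta^2/((32e)^2\sigma_j)$, which lies in this range for large $j$. Doob's inequality for the martingale $(\mathbb E_\nu R_j)_{\nu\ge1}$ yields

$$P\Big(\sup_\nu\mathbb E_\nu R_j>\eta\Big)\le(\|R_j\|_p/\eta)^p\le e^{-p}.$$

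This is summable in $j$ by (3.3), which proves the claim for $V'$. □

Convergence of the conditional means leads to a conditional Poisson limit.

**Lemma 3.** *Assume (1.6) and fix $h,k\in\mathbb N$. Almost surely, along every sequence of pairs $(n,\nu)$ with $\nu\to\infty$ and $\nu\le(\log n)^{1/6}$, the law of $Z_{n,h}$ under $P_\nu$ converges weakly to the law of $Z_{\infty,h}$.*

**Proof.** For $i\ne i'$, the process $B_i+B_{i'}$ is a Brownian motion with variance parameter at most $2(1+\rho_1)$. Its supremum on $[0,1]$ exceeds $2\beta\sqrt{2s\log2}$ with probability at most $2^{-(1+2\delta)s}$. By the Borel–Cantelli lemma, a.s. for all large $s$,

$$\sup_{t\le1}(B_i(t)+B_{i'}(t))\le2\beta\sqrt{2s\log2}\quad\text{whenever }i<i'\le2^s,\ i'-i\le2^{\delta s}. \tag{3.6}$$

Fix an outcome for which (3.6) and Lemma 2 hold, and a sequence of pairs as in the statement. Fix real $y_1,\dots,y_k$, and put

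$$J=(2^{-h}n,n],\qquad u=\ell^{-1}(\log n+\min_ly_l),\qquad v_i=\sqrt\nu\,(u-B_i(t_\nu)).$$

Lemma 2 gives $\sum_{i\le n}\Psi(v_i)=O(1)$.

We claim that $\min_{i\le n}v_i\to\infty$. Let $u'=\ell^{-1}(\log n+y')$ with $y'$ fixed. By (3.1), $\sqrt\nu(u'-u)=O(\sqrt\nu/u)\to0$. By Lemma 2,

$$\max_{i\le n}\Psi\big(v_i+\sqrt\nu(u'-u)\big)\le\Lambda_\nu(n,\log n+y')\to e^{-y'}.$$

Since $y'$ can be arbitrarily large, the claim follows.

Next we show that the right side of (3.5) tends to zero. If $i'-i\le n^\delta$, then (3.6) and $u^2\sim2\log n$ give $v_i+v_{i'}\ge(1-\beta)\sqrt\nu\,u$ for large $n$. These pairs contribute at most $Cn^2\exp(-\nu(1-\beta)^2u^2/8)$, which tends to zero.

The other pairs have $|r_{i'-i}|\le\rho:=\rho_{\lceil n^\delta\rceil}=o(1/\log n)$. The quantity $\exp(-v_i^2/(2+2\rho))$ is at most $1/n$ if $v_i^2>4\log n$. Otherwise it is at most $C\sqrt{\log n}\,\Psi(v_i)$, by (3.1). So these pairs contribute at most

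$$C\rho\Big(1+\sqrt{\log n}\sum_{i\le n}\Psi(v_i)\Big)^2\to0.$$

Let $K_l=\#\{i\in J:Y_i>\log n+y_l\}$. For $w_1,\dots,w_k\in(0,1]$ put

$$\psi(x)=\prod_lw_l^{\mathbb I\{\ell(x)>\log n+y_l\}}.$$

This step function is nonincreasing, left-continuous and equal to $1$ on $(-\infty,u]$. Hence $\psi(x)=P(U\ge x)$ for a random variable $U$ with values in $[u,\infty]$. With copies $U_i$ of $U$, independent of each other and of everything else,

$$\mathbb E_\nu\prod_lw_l^{K_l}=P_\nu(\xi_i\le U_i,\ i\in J).$$

Given the $U_i$, the threshold for $\zeta_i$ in (3.4) is at least $v_i\ge0$. Applying (3.5) and then averaging over the $U_i$, we obtain

$$\mathbb E_\nu\prod_lw_l^{K_l}=\prod_{i\in J}\mathbb E_\nu\psi(\xi_i)+o(1).$$

Here $\max_i(1-\mathbb E_\nu\psi(\xi_i))\le\max_i\Psi(v_i)\to0$. Moreover, $1-\psi(\xi_i)$ is a fixed linear combination of the indicators $\mathbb I\{Y_i>\log n+y_l\}$. Lemma 2, at $n$ and at $\lfloor2^{-h}n\rfloor$, shows that the product tends to

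$$\exp\Big(-(1-2^{-h})\int_{\mathbb R}\Big(1-\prod_lw_l^{\mathbb I\{y>y_l\}}\Big)e^{-y}dy\Big).$$

This is the generating function of the numbers of points above $y_1,\dots,y_k$ in a Poisson process with intensity $(1-2^{-h})e^{-y}$. The $k$ largest points of that process are distributed as $Z_{\infty,h}$. Finally, $Z_{n,h}\le(y_1,\dots,y_k)$ coordinatewise if and only if $K_l<l$ for every $l$. □

The last lemma adapts Lemma 1 to dyadic blocks.

**Lemma 4.** *Assume (1.6), and let $h\ge0$ be an integer. Let $\mathcal A$ be a finite set of integers $s\ge2h+4$, any two of which differ by at least $h+2$. For $s\in\mathcal A$, let $g_s$ be an $L_s$-Lipschitz function of the variables $\min(Y_i,s)$, $2^{s-h-1}<i\le2^s$. Then for every $\nu$,*

$$\Big|\log\mathbb E_\nu e^{\sum_{s\in\mathcal A}g_s}-\sum_{s\in\mathcal A}\log\mathbb E_\nu e^{g_s}\Big|\le\frac C\nu\Big(\sum_{s\in\mathcal A}L_s\Big)^2,$$

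*where $C$ depends only on $(\rho_n)$.*

**Proof.** By (3.1), the map $x\mapsto\min(\ell(x),s)$ is bounded and $3\sqrt s$-Lipschitz. So $g_s$ is a bounded function of $\zeta$ in (3.4), with Lipschitz constant $3L_s\sqrt{s/\nu}$. For $s<s'$ in $\mathcal A$, the two blocks are at distance at least $2^{s'-h-2}\ge2^{s'/2}$. The correlations between them are therefore at most $C/s'\le C/\sqrt{ss'}$ in absolute value. Apply Lemma 1. □

**Proof of Theorem 1.** By (1.5), $W_s/W_{s-1}\to1$, and hence $\log W_s=o(s)$. For large $m$ put

$$S=S_m=\min\{s:W_s\ge e^{\sqrt m}\},\qquad\nu=\lceil(\log m)^4\rceil.$$

Then $W_S\sim e^{\sqrt m}$ and $W_{S_{m+1}}/W_{S_m}\to1$. For averages of bounded terms it therefore suffices to consider $N=2^{S_m}$.

The indices $n\le2^{\lfloor\sqrt m\rfloor}$ have total weight $e^{o(\sqrt m)}=o(W_S)$ and may be omitted. Put $p_s=(W_s-W_{s-1})/W_S$ for $\sqrt m<s\le S$, and $p_s=0$ otherwise. Since $x/\log\log x$ is eventually increasing, (1.5) gives

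$$\sum_sp_s\le1,\qquad\sum_sp_s\to1,\qquad p^*:=\max_sp_s=o(1/\log m). \tag{3.7}$$

Let $f$ be a $1$-Lipschitz function on $\mathbb R^k$ with $|f|\le1$ and compact support. Choose $y$ so that the support lies in $(y,\infty)^k$, and fix $h\in\mathbb N$. As in Peng, Li and Nadarajah (2009), we first remove an initial segment of the sample.

*Step 1: the shortened samples.* For $\sqrt m<s\le S$ put

$$g_s=W_S^{-1}\sum_{n\in I_s}d_nf(Z_{n,h}).$$

For large $m$, replacing each $Y_i$ by $\min(Y_i,s)$ leaves $f(Z_{n,h})$ unchanged. Indeed, if a variable involved exceeds $s$, then the first coordinate is at least $(1-\log2)s$ both before and after the replacement, so $f$ vanishes. Order statistics are $1$-Lipschitz, so $g_s$ is $p_s$-Lipschitz. Also $|g_s|\le p_s$.

Let $\mathcal A$ consist of those $s$ in one residue class modulo $h+2$. Lemma 4 and Hoeffding's lemma give

$$\mathbb E_\nu\exp\Big(\lambda\sum_{s\in\mathcal A}(g_s-\mathbb E_\nu g_s)\Big)\le\exp\big(\lambda^2(p^*/2+C/\nu)\big).$$

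Given $\eta>0$, take $\lambda=\pm3\eta^{-1}\log m$. By (3.7),

$$P\Big(\Big|\sum_{s\in\mathcal A}(g_s-\mathbb E_\nu g_s)\Big|>\eta\Big)\le2m^{-3+o(1)}.$$

Thus $\sum_s(g_s-\mathbb E_\nu g_s)\to0$ a.s. All the indices $n$ involved exceed $2^{\sqrt m-1}$, so Lemma 3 applies to them uniformly. We conclude that

$$\sum_sg_s\to\mathbb Ef(Z_{\infty,h})\quad a.s. \tag{3.8}$$

*Step 2: the removed observations.* Put $z_s=(s-1)\log2+y$ and $c=4e^{1-y}$. We prove that

$$\limsup_{m\to\infty}\sum_sp_s\mathbb I\Big\{\max_{i\le2^{s-h}}Y_i>z_s\Big\}\le(12c+2)2^{-h}\quad a.s. \tag{3.9}$$

Let $q_0=\lceil2\log m/\log2\rceil$ and $\chi(x)=\min(1,(1+x)_+)$. The sum in (3.9) is at most

$$\sum_sp_s\mathbb I\Big\{\max_{i\le2^{s-q_0}}Y_i>z_s\Big\}+\sum_{s\ge\sqrt m/2}\tilde g_s,$$

where

$$\tilde g_s=\sum_{q=h}^{q_0-1}p_{s+q}\chi_{s,q},\qquad\chi_{s,q}=\chi(Y_s^*-z_{s+q}).$$

The first sum has mean at most $2e^{-y}m^{-2}$, so it tends to zero a.s.

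Let $\Omega_m$ be the event that

$$\mathbb E_\nu\chi_{s,q}\le c2^{-q}\quad\text{for all }s\ge\sqrt m/2\text{ and }h\le q<q_0.$$

This event is determined by the conditioning. Since $\mathbb E_\nu\chi_{s,q}\le\Lambda_\nu(2^s,z_{s+q}-1)$, Lemma 2 shows that a.s. $\Omega_m$ occurs for all large $m$.

Take $\lambda=2^{h+1}\log m$. By (3.7), $e^{\lambda p^*}\le3/2$ for large $m$. Telescoping over $q$ and using $e^x-1\le xe^x$, we get

$$e^{\lambda\tilde g_s}-1\le\lambda\sum_{q=h}^{q_0-1}p_{s+q}\chi_{s,q}(3/2)^{q-h+1}.$$

On $\Omega_m$ it follows that

$$\sum_s\log\mathbb E_\nu e^{\lambda\tilde g_s}\le\lambda c\sum_{q\ge h}2^{-q}(3/2)^{q-h+1}=6c\lambda2^{-h}.$$

For large $m$ we have $z_{s+q}\le s$, so $\tilde g_s$ is a function of $\min(Y_i,s)$, $i\in I_s$. The Lipschitz constants of the $\tilde g_s$ sum to at most $q_0$. Apply Lemma 4, with $0$ in place of $h$, to the even values of $s$. Its error term is $C\lambda^2q_0^2/\nu=O(1)$. Markov's inequality then gives

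$$P\Big(\Omega_m,\ \sum_{s\text{ even}}\tilde g_s>(6c+1)2^{-h}\Big)\le Ce^{-\lambda2^{-h}}=Cm^{-2}.$$

The odd values are treated in the same way. This proves (3.9).

*Step 3: conclusion.* Suppose that $n\in I_s$ and $\max_{i\le2^{s-h}}Y_i\le z_s$. Then the full and shortened samples have the same points above $\log n+y$, so $f(Z_n)=f(Z_{n,h})$. By (3.8) and (3.9),

$$\limsup_{N\to\infty}\Big|\frac1{D_N}\sum_{n=k}^Nd_nf(Z_n)-\mathbb Ef(Z_{\infty,h})\Big|\le2(12c+2)2^{-h}\quad a.s.$$

Let $h\to\infty$, and let $f$ range over a countable family whose span is dense in $C_0(\mathbb R^k)$. The measures $D_N^{-1}\sum_{n=k}^Nd_n\delta_{Z_n}$ have total mass tending to one, so a.s. they converge weakly to the law of $Z$.

This law has continuous marginals. Hence the distribution functions converge uniformly on $[-\infty,\infty]^k$. By (3.2), on the same event the averages in (2.1) converge to $H(x)$ for every $x$. The convergence is uniform because $H$ is a continuous distribution function. □

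For the converses, put $U_N(y)=D_N^{-1}\sum_{n\le N}d_n\mathbb I\{Z_n^{(1)}\le y\}$. Since $G$ is an extreme value distribution, $-\log(-\log G)$ is an increasing homeomorphism from $\{0<G<1\}$ onto $\mathbb R$. By (3.2) and monotonicity in $y$, the hypothesis of either converse implies

$$U_N(y)\to\Theta(y)\quad a.s.,\qquad y\in\mathbb R, \tag{3.10}$$

where $\Theta$ is nonrandom, nondecreasing and not constant. Under (1.2), $\Theta(y)=\exp(-e^{-y})$.

**Proof of Theorem 2.** Suppose that (1.5) fails. Then $\limsup_S\theta_S\log S>0$. This is clear if $\theta_s\not\to0$, and otherwise it follows from $\log W_S=o(S)$. By (1.7), there are $c>0$ and infinitely many $S$ such that

$$\theta_s\ge c/\log S\quad\text{for }S/2\le s\le S.$$

All limits below are taken along these $S$.

Choose $\varepsilon>0$ so small that $\kappa=1-e^{-2c\varepsilon}$ satisfies $\varepsilon\log(50/\kappa)<1/4$. Put

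$$L=\lceil\varepsilon\log S\rceil,\qquad y=\log(2/\kappa),\qquad z_s=(s+2)\log2+y,\qquad\nu=\lceil(\log S)^5\rceil.$$

For large $S$, choose at least $S/(5L)$ disjoint sets of the form $\mathcal A=\{a,a+2,\dots,a+2L-2\}$, with $a$ even and $S/2\le a\le S-2L$. Let $E_{\mathcal A}$ be the event that $Y_s^*>z_s$ for all $s\in\mathcal A$.

On $E_{\mathcal A}$ we have $Z_n^{(1)}>y$ for all $2^a<n\le2^{a+2L}$. Hence, for $N=2^{a+2L}$,

$$1-U_N(y)\ge1-W_a/W_{a+2L}\ge1-e^{-2Lc/\log S}\ge\kappa.$$

On the other hand, $1-\Theta(y)\le\kappa/2$. To contradict (3.10), it suffices to show that $P(\bigcup_{\mathcal A}E_{\mathcal A})\to1$.

With $\chi$ as above, put

$$g_s=-(\log S)\big(1-\chi(Y_s^*-z_s-1)\big),\qquad Q_{\mathcal A}=\exp\sum_{s\in\mathcal A}g_s.$$

Then $Q_{\mathcal A}\le1$, and $Q_{\mathcal A}\le1/S$ outside $E_{\mathcal A}$. By Lemma 3 with $h=k=1$, a.s. and uniformly for $S/2\le s\le S$,

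$$\mathbb E_\nu e^{g_s}\ge P_\nu(Y_s^*>z_s+1)\to1-e^{-\kappa/(16e)}>\kappa/50.$$

For large $S$, Lemma 4 with $h=0$ applies to each set $\mathcal A$ and to the union of any two. Its error term is at most $C(2L\log S)^2/\nu\to0$. So, a.s. for large $S$ and uniformly over $\mathcal A\ne\mathcal A'$,

$$\mathbb E_\nu Q_{\mathcal A}\ge\tfrac12(\kappa/50)^L\ge S^{-1/4},\qquad\mathbb E_\nu Q_{\mathcal A}Q_{\mathcal A'}=(1+o(1))\,\mathbb E_\nu Q_{\mathcal A}\,\mathbb E_\nu Q_{\mathcal A'}.$$

Let $\bar Q$ be the average of the $Q_{\mathcal A}$, and put $\mu=\mathbb E_\nu\bar Q\ge S^{-1/4}$. The conditional variance of $\bar Q$ is at most $5L/S+o(\mu^2)=o(\mu^2)$. Thus $P_\nu(\bar Q>1/S)\to1$ a.s., and hence $P(\bar Q>1/S)\to1$. If $\bar Q>1/S$, then some $E_{\mathcal A}$ occurs. □

**Proof of Theorem 3.** We use the effect of the sample mean on the maximum, which goes back to Mittal and Ylvisaker (1975). We combine it with the second moment of a mixture of likelihood ratios, a standard device in minimax testing.

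Suppose that (1.6) fails. Then $\sum_je^{-2\eta^2/\gamma_j}=\infty$ for some $\eta>0$. Choose $y$ with $3\kappa:=\Theta(y+\eta/2)-\Theta(y)>0$. Consider the block averages

$$\bar U_j(y';\xi)=\frac1{D_{n_j}-D_{n_{j-1}}}\sum_{n_{j-1}<n\le n_j}d_n\mathbb I\{Z_n^{(1)}\le y'\}$$

as functions of the sequence $\xi=(\xi_i)$. By (1.8) and (3.10), they converge a.s. to $\Theta(y')$. Let $\mathcal B_J$ be the set of real sequences $\xi$ such that $|\bar U_j(y';\xi)-\Theta(y')|>\kappa$ for some $j\ge J$ and some $y'\in\{y,y+\eta/2\}$. Then

$$P(\xi\in\mathcal B_J)\to0\quad\text{as }J\to\infty. \tag{3.11}$$

Put $\bar\xi_j=n_j^{-1}\sum_{i\le n_j}\xi_i$ and $\bar r_j=n_j^{-1}\sum_{m=0}^{n_j-1}r_m>0$. Since $(r_m)$ is nonnegative and nonincreasing,

$$r_{n_j}\le\bar r_j\le\mathbb E\xi_i\bar\xi_j\le2\bar r_j\quad\text{for }i\le n_j.$$

Define $V_j=\eta2^{-j/2}\bar\xi_j/\bar r_j$, $\Delta_j=(\mathbb E\xi_iV_j)_{i\ge1}$ and $\tau_j=2\eta^2/(2^j\bar r_j)$. Then

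$$\Delta_j(i)\ge\eta2^{-j/2}\quad(i\le n_j),\qquad\mathbb EV_jV_l\le2^{-(l-j)/2}\tau_j\quad(j\le l),\qquad\sum_je^{-\tau_j}=\infty. \tag{3.12}$$

For large $j$ and $n_{j-1}<n\le n_j$, the level $\ell^{-1}(\log n+y)$ is at least $2^{j/2}/2$. By (3.1), if $Z_n^{(1)}>y$ for the sequence $\xi$, then $Z_n^{(1)}>y+\eta/2$ for $\xi+\Delta_j$. So if $J$ is large, $j\ge J$ and $\xi\notin\mathcal B_J$, then

$$\bar U_j(y+\eta/2;\xi+\Delta_j)\le\bar U_j(y;\xi)\le\Theta(y+\eta/2)-2\kappa.$$

In particular, $\xi+\Delta_j\in\mathcal B_J$.

By (3.12), there is a finitely supported probability vector $(\pi_j)_{j\ge J}$ with $\pi_j\le e^{-\tau_j}$. Put $\mathcal L=\sum_j\pi_j\exp(V_j-\mathbb EV_j^2/2)$. The Cameron–Martin formula gives

$$\mathbb E\big[\mathcal L\,\mathbb I\{\xi\in\mathcal B_J\}\big]=\sum_j\pi_jP(\xi+\Delta_j\in\mathcal B_J)\ge1-P(\xi\in\mathcal B_J).$$

Using (3.12) and $e^{t\tau}-1\le te^\tau$ for $0\le t\le1$, we also have

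$$\mathbb E\mathcal L^2=\sum_{j,l}\pi_j\pi_le^{\mathbb EV_jV_l}\le1+2\sum_{j\le l}\pi_l2^{-(l-j)/2}<8.$$

By the Cauchy–Schwarz inequality, $(1-P(\xi\in\mathcal B_J))^2\le8P(\xi\in\mathcal B_J)$ for all large $J$. This contradicts (3.11). □

**Proof of the corollaries.** Letting $x_2,\dots,x_k\to\infty$ in (2.1) gives (1.2). Corollary 1 therefore follows from Theorems 1–3. Corollary 2 is the weak convergence expressed by (2.1). □
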